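\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\sO}{\mathscr{O}}
\newcommand{\sU}{\mathscr{U}}
\newcommand{\sZ}{\mathscr{Z}}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}}
\newcommand{\done}{\hfill$\Box$\par\medskip}

\title{A Viscosity Approach to Exit-Time Control of Triangular Systems with Non-Lipschitz Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

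\begin{document}
\maketitle

\begin{abstract}
We consider exit-time control of degenerate diffusions on an arbitrary open set, with a compact control set and continuous coefficients of linear growth. Locally, a first block of the state evolves without reference to the second, and the coefficients need not be Lipschitz in the first block. We prove comparison for the Hamilton-Jacobi-Bellman equation when the first block is nondegenerate and the coefficients are Lipschitz in the second. We then treat a degenerate first block which is scalar, time-homogeneous, and noisy under at least one control at each state, the coefficients being Lipschitz in time and in the second block. In this case a condition of Engelbert-Schmidt type is necessary and sufficient for comparison on all cylinders and for all running costs. Under either set of sufficient conditions, the value function is continuous, obeys the Dynamic Programming Principle, and is the unique viscosity solution of polynomial growth, if and only if it tends to the boundary data. This extends the theorems of Gong and Houdr\'e on an optimal management model.
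\end{abstract}

\section{Introduction}

A Hamilton-Jacobi-Bellman (HJB) equation characterizes a value function only when it has a uniqueness theory. For second-order equations there are two main such theories. One allows any degeneracy, but asks for Lipschitz coefficients. The other allows continuous coefficients, but asks for noise in every direction under every control. A model with fewer Brownian motions than state variables is outside the second theory, and so Lipschitz continuity is usually imposed on it.

The management model of Gong and Houdr\'e~\cite{GH} has three state variables and one Brownian motion. They assume that the drift $b$ and the volatility $\Sigma$ of the payoff are Lipschitz and smooth, and they impose two conditions on mean exit times. They conclude that the value function is continuous, does not depend on the reference system, satisfies the Dynamic Programming Principle, and is the unique viscosity solution of polynomial growth.

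In this paper, we reach these conclusions with no prescribed modulus of continuity for $b$ and $\Sigma$ in two situations, which may be combined locally with each other and with the Lipschitz case. In the first, $\Sigma$ does not vanish. In the second, $b$ and $\Sigma$ do not depend on time, $\Sigma$ may vanish for some but not all controls, and a condition (ES) holds at its zeros. Condition (ES) is an integral test together with a sign condition on the drift, and it is exactly what comparison for all running costs requires. The sign condition is an effect of control: there is a volatility for which comparison holds with a drift $b$ and fails with $-b$. The two exit-time conditions are replaced by a boundary condition which is necessary and sufficient, and for which we give an explicit test. Since strong solutions may not exist, independence of the reference system is asserted among the systems on which the state equation can be solved. In the Lipschitz case these are all the systems.

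The proofs apply to locally triangular systems in any dimension and on any open set. They do not cover a non-Lipschitz block whose coefficients depend on the other block. At states where every control switches off the noise of the payoff, we still assume Lipschitz continuity.

Section~\ref{sec:survey} places the results in the literature, and Section~\ref{sec:setting} gives the model and the hypotheses. Section~\ref{sec:exist} characterizes the value function (Theorems~\ref{thm:main} and~\ref{thm:model}). Section~\ref{sec:unique}, which does not rely on Section~\ref{sec:exist}, proves comparison and the necessity of (ES) (Theorems~\ref{thm:comp} and~\ref{thm:sharp}).

\section{A Short Survey of the Literature}\label{sec:survey}

For Lipschitz coefficients, the identification of viscosity solutions with value functions goes back to Lions~\cite{Lions}. The analytic comparison theory of Jensen and Ishii is presented in~\cite{CIL}, and its use in control in~\cite{FS}. Exit-time problems were studied further by Barles and Rouy~\cite{BR}, Bayraktar, Song and Yang~\cite{BSY}, Rokhlin~\cite{Rokhlin}, and Buckdahn and Nie~\cite{BN}. Gong, Mou and \'Swi\k{e}ch~\cite{GMS} proved the representation formula for jump diffusions in bounded prox-regular domains, with noise that is nondegenerate in the normal direction. All these works take the dynamics to be Lipschitz in the state.

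Less regularity is needed under uniform ellipticity. Ishii and Lions~\cite{IL} obtained comparison for H\"older exponents above $1/2$. For Bellman equations, continuity suffices by the $L^p$ theory of Crandall, Kocan and \'Swi\k{e}ch~\cite{CKS} and of Dong, Krylov and Li~\cite{DKL}. For a scalar state, the argument of Yamada and Watanabe~\cite{YW} handles a degenerate $1/2$-H\"older volatility with a Lipschitz drift. Criens and Niemann~\cite{CN} studied scalar controlled diffusions with continuous coefficients. They proved continuity of the value function under either ellipticity or a local Lipschitz condition, and observed that these hypotheses cannot simply be removed. Without control or drift, Engelbert and Schmidt~\cite{ES} showed that a continuous scalar volatility $\Sigma$ gives uniqueness in law exactly when $\Sigma^{-2}$ is non-integrable near each zero of $\Sigma$. Their criterion is the model for the first half of (ES). We know of no earlier necessary and sufficient condition of this kind for HJB comparison, even for a scalar state.

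Several of our tools are borrowed. Small extra noise is used as in~\cite{FS} and~\cite{GH}. Averaging translates of a subsolution is Krylov's method of shaking the coefficients~\cite{Krylov}, in the viscosity form of Barles and Jakobsen~\cite{BJ}. Regularization in only some of the variables is used for discontinuous first-order equations by Barles, Briani and Chasseigne~\cite{BBC}. Section~\ref{sec:exist} adapts the Perron methods of Ishii~\cite{Ishii} and of Bayraktar and S\^irbu~\cite{BS}.

\section{Setting and Preliminary Results}\label{sec:setting}

\subsection{The Management Model}

The state in~\cite{GH} consists of a payoff $P$, a density $Z$ and a quality $\Theta$. It is stopped on leaving $\sO=(R,\infty)\times(0,\infty)\times(-H,H)$. The control $U=(\Xi,L,C)$ takes values $u=(\xi,\ell,c)$ in $\sU=[0,\mathscr N]\times[0,\mathscr L]\times[0,\mathscr C]$. Up to the exit time,
\begin{equation}\label{eq:model}
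\begin{aligned}
dP_t&=b(t,P_t,U_t)\,dt+\Sigma(t,P_t,U_t)\,dW_t,\\
dZ_t&=-\varrho^{-1}Z_t\big(\Theta_t+A\,\Xi_t^{\alpha}L_t^{\beta}-C_t\big)\,dW_t,\\
d\Theta_t&=\vartheta(t)\,dt+\sigma_0(t)\,dW_t.
\end{aligned}
\end{equation}
Here $W$ is scalar, $\vartheta,\sigma_0\in C^1([0,T])$, $\sigma_0>0$, and all the constants are positive. The running cost is $\kappa\ell^{\gamma}z$ and the exit cost is $-pz$. We extend the coefficients outside $\overline{\sO}$ by the nearest-point projection, which has no effect on the cost.

\subsection{The Control Problem}

From now on, $\sU$ is any compact metric space and $\sO\subset\R^d$ is any open set. Put
\[
Q:=[0,T)\times\sO,\qquad \partial^*Q:=([0,T]\times\partial\sO)\cup(\{T\}\times\sO).
\]
The state equation, driven by an $m$-dimensional Brownian motion, is
\begin{equation}\label{eq:state}
dX_t=f(t,X_t,U_t)\,dt+\sigma(t,X_t,U_t)\,dW_t.
\end{equation}

\begin{assumption}\label{as:growth}
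The coefficients $f,\sigma$ and the running cost $\cL$ are continuous on $[0,T]\times\R^d\times\sU$, and the exit cost $g$ is continuous on $[0,T]\times\R^d$. Uniformly in $(t,u)$, the functions $f,\sigma$ have linear growth in $x$, and $\cL,g$ have polynomial growth.
\end{assumption}

A \emph{reference system} $\nu$ on $[s,T]$ is a filtered probability space with the usual conditions, together with a Brownian motion $W$ of its filtration. An \emph{admissible pair} from $(s,x)\in\overline Q$ consists of a progressively measurable $\sU$-valued process $U$ and a solution $X$ of \eqref{eq:state} with $X_s=x$, on some reference system. Let $\tau$ be the exit time of $(t,X_t)$ from $Q$. For a stopping time $\rho$ with $s\le\rho\le\tau$, write
\[
I(\rho;v):=\E\Big(\int_s^\rho\cL(t,X_t,U_t)\,dt+v(\rho,X_\rho)\Big).
\]
Let $V_\nu(s,x)$ be the infimum of $I(\tau;g)$ over the admissible pairs on $\nu$, and let $V:=\inf_\nu V_\nu$. In particular $V=g$ on $\partial^*Q$.

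\begin{definition}
A reference system is \emph{solvable} if the following holds for every stopping time $\rho$. Given an $\mathscr F_\rho$-measurable initial state and an $\mathscr F_\rho$-measurable control value, held constant in time, \eqref{eq:state} has a solution on $[\rho,T]$ on that system.
\end{definition}

If $f$ and $\sigma$ are locally Lipschitz in $x$, every system is solvable. Solvable systems also exist under Assumption~\ref{as:growth} alone. Indeed, by Keisler~\cite{Keisler} and Hoover and Perkins~\cite{HP}, there is a filtered space carrying a Brownian motion on which every stochastic equation with bounded predictable random coefficients, continuous in the state, has a solution. Linear growth is handled by restarting at the exit times of balls.

We use two standard facts about admissible pairs. First, linear growth gives, for $q\ge2$,
\begin{equation}\label{eq:moment}
\E\sup_{s\le t\le T}|X_t|^q\le C_q(1+|x|^q),\qquad
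\E|X_\tau-x|^2\le C(1+|x|^2)\big(\E(\tau-s)\big)^{1/2}.
\end{equation}
Thus $V$ is finite and has polynomial growth. Second, under almost every conditional law of $(U,X,W)$ given $\mathscr F_\rho$, the processes after time $\rho$ form an admissible pair from $(\rho,X_\rho)$. This follows by conditioning the martingale problem for $(X,W)$, as in~\cite[Theorem~1.2.10]{SV}. Hence, for $\rho\le\tau$,
\begin{equation}\label{eq:cond}
I(\rho;h)\le I(\tau;g)\quad\text{whenever $h\le V$ is continuous with polynomial growth.}
\end{equation}

We now describe the structure of the coefficients. Consider first a scalar state $y$, with a continuous drift $b(y,u)$ and a continuous row $\Sigma(y,u)$ of volatilities. For nonempty $N\subset\sU$, put
\[
\sZ(y):=\{u\in\sU:\Sigma(y,u)=0\},\qquad m_N(y):=\Big(\inf_{u\in N}|\Sigma(y,u)|^2\Big)^{-1}.
\]
The function $m_N$ is continuous with values in $(0,\infty]$. Let $\sZ^+(y)$ be the set of controls $u$ such that
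\[
\int_y^{y+r}m_N(y')\,dy'=\infty\quad\text{for every $r>0$ and every neighborhood $N$ of $u$.}
\]
Define $\sZ^-(y)$ in the same way with the interval $(y-r,y)$. Both are subsets of $\sZ(y)$.

\begin{definition}
\emph{Condition (ES)} holds at $y$ if
\begin{itemize}
\item[(ES1)] $\sZ(y)=\sZ^+(y)\cup\sZ^-(y)$, and
\item[(ES2)] either $b(y,\cdot)\le0$ on $\sZ(y)\setminus\sZ^-(y)$, or $b(y,\cdot)\ge0$ on $\sZ(y)\setminus\sZ^+(y)$.
\end{itemize}
\end{definition}

Given a splitting of the coordinates $x=(y,w)\in\R^k\times\R^{d-k}$, we denote the $y$-rows of $f$ and $\sigma$ by $b$ and $\Sigma$, and the $w$-rows of $\sigma$ by $\sigma_w$.

\begin{assumption}\label{as:structure}
Each point of $Q$ has a relative neighborhood on which, for some splitting, one of the following holds. Lipschitz constants are uniform in the remaining variables, including $u$.
\begin{itemize}
\item[(I)] $0\le k\le d$; $b$ and $\Sigma$ do not depend on $w$; $f$ and $\sigma$ are Lipschitz in $w$; and $\Sigma\Sigma^T$ is positive definite for every control.
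\item[(II)] $k=1$; $b$ and $\Sigma$ depend only on $(y,u)$; $f$ and $\sigma$ are Lipschitz in $(t,w)$; and at each $y$ we have $\sZ(y)\ne\sU$ and (ES).
\end{itemize}
\end{assumption}

Case (I) with $k=0$ is the usual local Lipschitz hypothesis, and with $k=d$ it is ellipticity. In both (I) and (II), every coefficient may be merely continuous in $y$, and the noises of the two blocks may be correlated in any way.

\subsection{The HJB Equation}

Write $\zeta=(t,x)$ and
\[
\cA^u\phi:=\phi_t+f(\cdot,u)\cdot D_x\phi+\tfrac12\operatorname{tr}\big(\sigma\sigma^T(\cdot,u)D_x^2\phi\big),\qquad
\cG\phi:=\min_{u\in\sU}\big(\cA^u\phi+\cL(\cdot,u)\big).
\]
The HJB problem is
\begin{equation}\label{eq:HJB}
-\cG v=0\ \text{ in }Q,\qquad v=g\ \text{ on }\partial^*Q.
\end{equation}

\begin{definition}
Let $v$ be locally bounded on an open subset of $\R^{1+d}$. We write $\cG v\ge a$ if $v$ is upper semicontinuous and $\cG\phi\ge a$ at each local maximum of $v-\phi$, for all $\phi\in C^2$. The inequality $\cG v\le a$ is defined with lower semicontinuity and local minima. For $a=0$, these define \emph{subsolutions} and \emph{supersolutions}, respectively. A \emph{viscosity solution} of \eqref{eq:HJB} is a function in $C(\overline Q)$ which is both in $(0,T)\times\sO$ and equals $g$ on $\partial^*Q$.
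\end{definition}

As usual, allowing $C^{1,2}$ test functions and contact at $t=0$, as in~\cite{GH}, gives the same solutions.

We extend all data to $t<0$ by freezing them at $t=0$. Both assumptions then hold on $(-1,T)\times\sO$. For any $n\ge1$ and $t_1\ge-1$, linear growth provides $\lambda$ such that
\begin{equation}\label{eq:Lambda}
\Lambda(t,x):=e^{-\lambda t}(1+|x|^2)^n+(t-t_1)^{-1}\quad\text{satisfies}\quad\max_u\cA^u\Lambda<0\ \text{ for }t>t_1.
\end{equation}

\section{Existence of a Viscosity Solution}\label{sec:exist}

The purpose of this section is to prove the following result and to apply it to \eqref{eq:model}.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:growth} and~\ref{as:structure}, the following are equivalent:
\begin{itemize}
\item[(a)] $V(\zeta')\to g(\zeta)$ as $\zeta'\to\zeta$, for each $\zeta\in\partial^*Q$;
\item[(b)] $V\in C(\overline Q)$;
\item[(c)] \eqref{eq:HJB} has a viscosity solution of polynomial growth.
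\end{itemize}
When they hold, $V$ is the only such solution, and $V_\nu=V$ for every solvable $\nu$. Moreover, the Dynamic Programming Principle holds in the following form at each $(s,x)\in\overline Q$.
\begin{itemize}
\item[(i)] $V(s,x)\le I(\rho\wedge\tau;V)$ for every admissible pair and every stopping time $\rho\ge s$.
\item[(ii)] For every $\varepsilon>0$ and every solvable $\nu$, there is an admissible pair on $\nu$ such that $I(\rho\wedge\tau;V)\le V(s,x)+\varepsilon$ for all stopping times $\rho\ge s$.
\end{itemize}
\end{theorem}

Trajectories with nearby initial states need not stay close, so we do not estimate $V$ directly. We first construct a continuous function between two obstacles. We then prove optimality inequalities for it, and finally choose obstacles which it does not touch.

\subsection{Continuity for a Double Obstacle Problem}

Let $h^-\le h^+$ be continuous on $\overline Q$, of polynomial growth, and equal to $g$ on $\partial^*Q$. Extend them to $\widehat Q:=(-1,T]\times\overline{\sO}$ by freezing time.

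\begin{lemma}\label{lem:obstacle}
Let $t_1\in\{-1,0\}$. On $(t_1,T]\times\overline{\sO}$, let $v_1$ be upper semicontinuous and $v_2$ lower semicontinuous, both lying between $h^-$ and $h^+$. Suppose that $v_1$ satisfies the subsolution inequality at the points where $v_1>h^-$, and that $v_2$ satisfies the supersolution inequality at the points where $v_2<h^+$. Then $v_1\le v_2$.
\end{lemma}

\head{Proof:} Otherwise, with $n$ large in \eqref{eq:Lambda} and $\delta>0$ small, $v_1-v_2-\delta\Lambda$ has a positive maximum at some $\zeta_0=(t_0,x_0)$. There $h^+\ge v_1>v_2\ge h^-$, so $\zeta_0\in(t_1,T)\times\sO$. Choose $a_1\in(h^-(\zeta_0),v_1(\zeta_0))$, $a_2\in(v_2(\zeta_0),h^+(\zeta_0))$, and a local bound $M$ for $|\cL|$. Near $\zeta_0$,
\[
\tilde v_1:=\max\{v_1,a_1+M(t-t_0)\},\qquad\tilde v_2:=\min\{v_2,a_2-M(t-t_0)\}
\]
are a subsolution and a supersolution. Their difference is the maximum of $v_1-v_2$ and three upper semicontinuous functions which are strictly smaller at $\zeta_0$. So $\tilde v_1-\tilde v_2-\delta\Lambda$ has a local maximum at $\zeta_0$, contrary to Theorem~\ref{thm:comp}(i).\done

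Let $\cS^+$ be the class of $\psi\in C(\widehat Q)$ with $h^-\le\psi\le h^+$ and the following property: near each point where $\psi<h^+$, the function $\psi$ is the minimum of finitely many $C^2$ functions $\phi$ with $\cG\phi<0$. Define $\cS^-$ symmetrically, using the points where $\psi>h^-$ and maxima of functions with $\cG\phi>0$. Then $h^\pm\in\cS^\pm$. The class $\cS^+$ is closed under finite minima, and $\cS^-$ under finite maxima.

\begin{lemma}\label{lem:perron}
The functions $\inf\cS^+$ and $\sup\cS^-$ coincide. Their common value $v$ is continuous. It is a subsolution in $G^-:=\{v>h^-\}$ and a supersolution in $G^+:=\{v<h^+\}$.
\end{lemma}

\head{Proof:} The function $v^+:=\inf\cS^+$ is upper semicontinuous. Suppose that $\phi\in C^2$ touches it strictly from above at $\zeta_0$, with $v^+(\zeta_0)>h^-(\zeta_0)$ and $\cG\phi(\zeta_0)<0$. Choose a closed ball $B$ around $\zeta_0$ on which $\phi>h^-$ and $\cG\phi<0$, with $v^+<\phi$ on $\partial B$. By compactness and closure under minima, there are $\psi\in\cS^+$ and $\delta>0$ with $\psi<\phi-\delta$ on $\partial B$ and $\phi-\delta>h^-$ on $B$. Replacing $\psi$ by $\min\{\psi,\phi-\delta\}$ in $B$ gives a member of $\cS^+$ which is below $v^+$ at $\zeta_0$. This is impossible, so $v^+$ satisfies the subsolution inequality where $v^+>h^-$.

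In the same way, $v^-:=\sup\cS^-$ is lower semicontinuous and satisfies the supersolution inequality where $v^-<h^+$. Lemma~\ref{lem:obstacle} gives $v^+\le v^-$. Applied to a member of $\cS^-$ and a member of $\cS^+$, it also gives $v^-\le v^+$.\done

\subsection{Dynamic Programming Inequalities}

Let $\tau^\pm$ be the exit time of $(t,X_t)$ from $G^\pm$. Note that $\tau^\pm\le\tau$.

\begin{lemma}\label{lem:dp}
Let $(s,x)\in\overline Q$.
\begin{itemize}
\item[(i)] $v(s,x)\le I(\rho\wedge\tau^-;v)$ for every admissible pair and every stopping time $\rho\ge s$.
\item[(ii)] For every $\varepsilon>0$ and every solvable $\nu$, there is an admissible pair on $\nu$ such that $I(\rho\wedge\tau^+;v)\le v(s,x)+\varepsilon$ for all stopping times $\rho\ge s$.
\end{itemize}
\end{lemma}

\head{Proof: Step 1.} We begin with (ii), and may assume $(s,x)\in G^+$. Exhaust $G^+$ by bounded open sets $G_n$ with $(s,x)\in G_1$ and $\overline G_n\subset G_{n+1}$. By compactness, there are $\psi_1\ge\psi_2\ge\cdots$ in $\cS^+$ with
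\[
\psi_1(s,x)\le v(s,x)+\varepsilon,\qquad\psi_n<h^+\ \text{ on }\overline G_n.
\]
Fix $n$. A finite cover of $\overline G_n$ gives $r>0$ and a Borel map $\zeta\mapsto(\phi_\zeta,u_\zeta)$ on $\overline G_n$, with finitely many values, such that $\phi_\zeta$ is $C^2$, $\phi_\zeta(\zeta)=\psi_n(\zeta)$, and
\[
\phi_\zeta\ge\psi_n,\qquad\cA^{u_\zeta}\phi_\zeta+\cL(\cdot,u_\zeta)<0\qquad\text{on }\overline{B_r(\zeta)}.
\]

Let $\tau_0=s$, and let $\tau_n$ denote the exit time from $G_n$. We construct the pair on $[\tau_{n-1},\tau_n]$. At a time $\rho_j$, starting with $\rho_0=\tau_{n-1}$, take $\zeta=(\rho_j,X_{\rho_j})$. Use the control $u_\zeta$ until the first time $\rho_{j+1}$ at which $(t,X_t)$ leaves $B_r(\zeta)\cap G_n$. This is possible since $\nu$ is solvable. It\^o's formula for $\phi_\zeta$ gives
\[
I(\rho\wedge\rho_{j+1};\psi_n)\le I(\rho\wedge\rho_j;\psi_n).
\]
The coefficients are bounded on $\overline G_n$, so the path has a limit at $\lim_j\rho_j$. It therefore makes only finitely many moves of length $r$, and $\rho_j=\tau_n$ for large $j$, almost surely. By bounded convergence and the monotonicity of $(\psi_n)$,
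\begin{equation}\label{eq:chain}
I(\rho\wedge\tau_n;v)\le I(\rho\wedge\tau_n;\psi_n)\le I(\rho\wedge\tau_{n-1};\psi_n)\le\cdots\le\psi_1(s,x).
\end{equation}

The first bound in \eqref{eq:moment} holds for the path stopped at $\tau_n$, uniformly in $n$. Hence the integrals in \eqref{eq:state} converge at $\lim_n\tau_n$. The limit point lies in no $G_n$, so this time is $\tau^+$. Continue from it with any constant control. Dominated convergence in \eqref{eq:chain} proves (ii).

\head{Step 2.} For (i), exhaust $G^-$ and take increasing $\psi_n\in\cS^-$ with $\psi_n>h^-$ on $\overline G_n$ and $\psi_1(s,x)\ge v(s,x)-\varepsilon$. The functions $\phi_\zeta$ now lie below $\psi_n$ and satisfy $\cA^u\phi_\zeta+\cL(\cdot,u)>0$ for every $u$. Using the same stopping times along the given pair, we obtain \eqref{eq:chain} with all inequalities reversed. Let $n\to\infty$ and then $\varepsilon\to0$.\done

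\subsection{Identification of the Value Function}

\head{Proof of Theorem~\ref{thm:main}:} Put $h_0:=\min\{1,\operatorname{dist}(\cdot,\partial^*Q)\}$. Clearly (b) implies (a).

\head{Step 1.} Assume (a). The upper semicontinuous envelope of $|V-g|$ vanishes on $\partial^*Q$. It is therefore bounded by the lower semicontinuous function $C(1+|x|^n)\mathbf 1_Q$, for some $C$ and $n$. Hahn's insertion theorem gives a continuous $h$ between the two. Take $h^\pm:=g\pm(h+h_0)$, so that $h^-<V<h^+$ in $Q$.

Since $v=h^-$ at $(\tau^-,X_{\tau^-})$, Lemma~\ref{lem:dp}(i) and \eqref{eq:cond} give
\[
v(s,x)\le I(\tau^-;h^-)\le I(\tau;g)
\]
for every admissible pair. Thus $v\le V$. It follows that $Q\subset G^+$ and $\tau^+=\tau$. Lemma~\ref{lem:dp}(ii) with $\rho=T$ now gives $V\le v$. Hence $v=V$ and $Q\subset G^-$. By Lemma~\ref{lem:perron}, (c) holds.

\head{Step 2.} Assume (c), and let $v_0$ be any solution of polynomial growth. Take $h^\pm:=v_0\pm h_0$. Two applications of Lemma~\ref{lem:obstacle} with $t_1=0$, and continuity, show that $v=v_0$ on $\overline Q$. Hence $\tau^+=\tau^-=\tau$. Lemma~\ref{lem:dp} with $\rho=T$ gives $v_0\le V\le V_\nu\le v_0$ for every solvable $\nu$. This proves (b), uniqueness, and $V_\nu=V$. The same lemma with general $\rho$ gives (i) and (ii).\done

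\begin{theorem}\label{thm:model}
In the model \eqref{eq:model}, let $b$ and $\Sigma$ be continuous on $[0,T]\times[R,\infty)\times\sU$, with linear growth in $p$. Suppose that near each point of $[0,T)\times(R,\infty)$ one of the following holds:
\begin{itemize}
\item[(1)] $b$ and $\Sigma$ are Lipschitz in $p$, uniformly in $(t,u)$;
\item[(2)] $\Sigma\ne0$ for every control;
\item[(3)] $b$ and $\Sigma$ do not depend on $t$, and at each $p$ we have $\sZ(p)\ne\sU$ and (ES).
\end{itemize}
Suppose also that $\E(\tau-s)\to0$, uniformly over admissible pairs, as $(s,x)$ tends to any point of $\overline Q$ with $p=R$. Then (a)--(c) and all the conclusions of Theorem~\ref{thm:main} hold. The hypothesis on $\tau$ is satisfied if
\begin{equation}\label{eq:fichera}
\Sigma(t,R,u)\ne0\quad\text{or}\quad b(t,R,u)<0,\qquad\text{for each }(t,u)\in[0,T]\times\sU.
\end{equation}
\end{theorem}

\head{Proof:} Case (1) is (I) with $k=0$. Cases (2) and (3) are (I) and (II) with $y=p$ and $w=(z,\theta)$. It remains to check (a). By \eqref{eq:moment} and uniform integrability, (a) holds at each boundary point at which $\E(\tau-s)\to0$ uniformly. This covers $t=T$ and $p=R$. It holds at $z=0$ because $\E\sup_tZ_t^2\le Cz^2$, whence $|V|\le Cz(1+|x|)$.

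Let $r(x)$ be $H-\theta$, or $H+\theta$, or, under \eqref{eq:fichera}, $p-R$. The drift $b_r$ and the volatility $\Sigma_r$ of $r(X)$ depend only on $(t,r,u)$. By compactness, there are $\mu,r_0>0$ such that $\frac\mu2\Sigma_r^2-b_r$ has a positive lower bound for $0\le r\le r_0$. In that strip, $\cA^u(1-e^{-\mu r})\le-c_0<0$. Let $\tau'$ be the minimum of $\tau$ and the hitting time of $\{r=r_0\}$. For $r(x)<r_0$, It\^o's formula gives
\[
c_0\,\E(\tau'-s)+(1-e^{-\mu r_0})\,\mathbb P(\tau'<\tau)\le\mu\,r(x).
\]
Hence $\E(\tau-s)\le Cr(x)$. This treats $\theta=\pm H$ and proves the last assertion.\done

\begin{remark}
The hypotheses of~\cite{GH} imply those of Theorem~\ref{thm:model}, in case (1), and make every reference system solvable. So Theorems 4.3, 4.6, 4.7 and 5.1 of~\cite{GH} are contained in Theorems~\ref{thm:model} and~\ref{thm:comp}. Neither the smoothness of $b$ and $\Sigma$ nor Assumption 4.2 of~\cite{GH} is needed.

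The weakening of Assumption 3.4 of~\cite{GH} matters. That assumption asks for a mean exit time of order $o(\varepsilon)$ at distance $\varepsilon$ from the faces $p=R$ and $\theta=\pm H$, and it cannot hold as stated. Take $\chi\in C_c^\infty(R,\infty)$ with $\chi(p_0)=1$, and start from $(0,p_0,z,\theta)\in Q$. Since $Z$ stays positive, $(T-t)(H^2-\theta^2)\chi(p)$ vanishes at the exit point. It\^o's formula then gives $T(H^2-\theta^2)\le C\,\E\tau$.
\end{remark}

\section{Uniqueness and the Comparison Principle}\label{sec:unique}

Consider a cylinder $D=(t_1,t_2)\times\sO'$, where $0\le t_1<t_2\le T$ and $\sO'\subset\sO$ is open, and put $\widehat D:=(t_1,t_2]\times\overline{\sO'}$. We say that \emph{comparison holds on $D$} if the following is true. Whenever $v_1$ and $-v_2$ are upper semicontinuous with polynomial growth on $\widehat D$, $v_1$ is a subsolution and $v_2$ a supersolution in $D$, and $v_1\le v_2$ on $\widehat D\setminus D$, we have $v_1\le v_2$ in $D$.

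\begin{theorem}\label{thm:comp}
Let Assumptions~\ref{as:growth} and~\ref{as:structure} hold.
\begin{itemize}
\item[(i)] Let $v_1$ be a subsolution and $v_2$ a supersolution near $\zeta_0\in(-1,T)\times\sO$. If $\phi\in C^2$ and $v_1-v_2-\phi$ has a local maximum at $\zeta_0$, then $\max_u\cA^u\phi(\zeta_0)\ge0$.
\item[(ii)] Comparison holds on every cylinder.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:sharp}
Let $f$ and $\sigma$ be as in Assumption~\ref{as:growth}. Suppose that, for one splitting, all the requirements of (II) other than (ES) hold throughout $Q$. Then comparison holds on every cylinder, for every running cost allowed by Assumption~\ref{as:growth}, if and only if (ES) holds at each $y$ in the projection of $\sO$. When (ES) fails, comparison fails for Lipschitz functions $v_1,v_2$ and a running cost depending only on $u$.
\end{theorem}

We rely on two results from the uniformly parabolic theory. Let $D$ be a bounded cylinder over a ball, with terminal and lateral boundary $\partial^*D$. Let $f,\sigma,\cL$ be continuous on $\overline D\times\sU$, with $\sigma\sigma^T$ positive definite, and let $q>d+1$.
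\begin{itemize}
\item[(P1)] For each smooth $\varphi$, there is $\psi\in W^{1,2}_q(D)$ with $\cG\psi=0$ almost everywhere and $\psi=\varphi$ on $\partial^*D$ \cite[Theorem~1.1 and Remark~1.3]{DKL}.
\item[(P2)] If $h\in C(\overline D)$, and $v$ is bounded and upper semicontinuous on $\overline D$ with $\max_u\cA^uv\ge-|h|$ in the viscosity sense, then $\sup_Dv\le\sup_{\partial^*D}\max\{v,0\}+C\|h\|_{L^q(D)}$.
\end{itemize}
Statement (P2) is the Aleksandrov-Bakelman-Pucci-Krylov-Tso estimate~\cite[Section~2]{CKS}, applied to a Pucci extremal operator dominating all the $\cA^u$. That operator is translation invariant, so sup-convolution extends the estimate from continuous to semicontinuous $v$.

\begin{lemma}\label{lem:unif}
Suppose that $f,\sigma,\cL$ are continuous and that $\sigma\sigma^T$ is positive definite for every control, on some open set.
\begin{itemize}
\item[(i)] If $\cG v_1\ge a_1$ and $\cG v_2\le a_2$ with $a_1>a_2$, then $v_1-v_2$ has no local maximum.
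\item[(ii)] If $\sU$ is a single point, finite convex combinations of subsolutions are subsolutions.
\end{itemize}
\end{lemma}

\head{Proof:} (i) Suppose that $\zeta_0$ is a local maximum. Subtract $|\zeta-\zeta_0|^4$ from $v_1$, and add suitable constants to $v_1$ and $\cL$. On a small cylinder $D$ around $\zeta_0$ we then have a subsolution $v_1$ and a supersolution $v_2$, with $v_1<v_2$ on $\partial D$ and $v_1(\zeta_0)>v_2(\zeta_0)$.

Choose a smooth $\varphi$ with $v_1<\varphi<v_2$ on $\partial D$, and take $\psi$ from (P1). Choose $\psi_n\in C^\infty(\overline D)$ converging to $\psi$ in $W^{1,2}_q(D)$, hence uniformly. Then $h_n:=\cG\psi_n$ is continuous and tends to $0$ in $L^q$. Both $v_1-\psi_n$ and $\psi_n-v_2$ satisfy the hypothesis of (P2) with $h=h_n$. In the limit, $v_1\le\psi\le v_2$ in $D$, a contradiction.

(ii) Let $v,v'$ be subsolutions and $0<\mu<1$. Suppose that $\phi$ touches $\mu v+(1-\mu)v'$ from above, with $\cG\phi\le-a<0$ near the contact point. Since $\cG$ is affine, $v_2:=(\phi-(1-\mu)v')/\mu$ satisfies $\cG v_2\le-a/\mu$ there. But $v-v_2$ has a local maximum, contrary to (i). Induction treats more terms.\done

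The next lemma regularizes in the Lipschitz variables only. Let $B_1\Subset B_2\Subset B_3$ be concentric open balls in $\R^{1+d}$, with (I) or (II) valid on $\overline B_3$. Let $\mathcal E$ be the space of $w$-directions in case (I), and of $(t,w)$-directions in case (II). Put $F:=(1,f)$, and let $S$ be $\sigma$ with a zero row added for time. Along $\mathcal E$, the increments of $F$ and of the columns of $S$ belong to $\mathcal E$. Let $K$ be a Lipschitz constant of $F$ and $S$ along $\mathcal E$, and put
\[
\omega(t):=\delta^{-1}e^{-(3K+2K^2)t},\qquad\cG_\epsilon:=\cG+\tfrac12\epsilon^2\Delta_w.
\]
For $v_1$ and $-v_2$ bounded and upper semicontinuous on $\overline B_3$, define
\[
v_1^\delta(\zeta):=\max_e\big(v_1(\zeta+e)-\omega(t)|e|^2\big),\qquad
v_2^\delta(\zeta):=\min_e\big(v_2(\zeta+e)+\omega(t)|e|^2\big),
\]
where $e\in\mathcal E$ and $\zeta+e\in\overline B_3$. The optimizers satisfy $|e|\le C\sqrt\delta$. Consequently both functions are Lipschitz along $\mathcal E$, with constant $C/\sqrt\delta$. Also, $v_1^\delta$ and $-v_2^\delta$ are upper semicontinuous, and they decrease to $v_1$ and $-v_2$ as $\delta\downarrow0$.

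\begin{lemma}\label{lem:conv}
Suppose that $\cG v_1\ge a$ and $\cG v_2\le0$ in $B_3$. Then, in $B_2$,
\[
\cG_\epsilon\big(v_1^\delta(\cdot-h)\big)\ge a-o(1),\qquad\cG_\epsilon v_2^\delta\le o(1)
\]
as $\delta\to0$, uniformly over $0\le\epsilon\le\delta$ and $h\in\mathcal E$ with $|h|\le\delta$.
\end{lemma}

\head{Proof:} Let $\phi$ touch $v_1^\delta$ from above at $\bar\zeta$, where $\bar\zeta+h\in B_2$, and let $\bar e$ be a maximizer. For small $\delta$, the point $\bar\zeta':=\bar\zeta+\bar e$ is in $B_3$. Near $(\bar\zeta,\bar e)$,
\[
\Psi:=\phi(\zeta)+\omega(t)|e|^2+\iota|e-\bar e|^2\ \ge\ v_1(\zeta+e),
\]
with equality at that point. Here $\iota>0$ is arbitrary.

Use the coordinates $(\zeta',e)$, where $\zeta'=\zeta+e$. At $(\bar\zeta',\bar e)$ we have $D_e\Psi=0$ and $D_{ee}\Psi>0$. Restrict $\Psi$ to the affine subspace
\[
e-\bar e=-(D_{ee}\Psi)^{-1}D_{e\zeta'}\Psi\,(\zeta'-\bar\zeta'),
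\]
the derivatives being taken at $(\bar\zeta',\bar e)$. The restriction $\psi(\zeta')$ touches $v_1$ from above at $\bar\zeta'$. Its gradient there is $D_{\zeta'}\Psi$, and
\[
D^2\psi[\mathsf p,\mathsf p]=\min_{\mathsf q\in\mathcal E}D^2\Psi[(\mathsf p,\mathsf q),(\mathsf p,\mathsf q)].
\]
Hence $\cA^u\psi(\bar\zeta')\le\mathcal B\Psi$ at the contact point, for every constant-coefficient diffusion generator $\mathcal B$ under which $\zeta'$ has the coefficients $F(\bar\zeta',u)$ and $S(\bar\zeta',u)$.

Choose $\mathcal B$ so that $\zeta$ has the coefficients $F(\bar\zeta+h,u)$ and $S(\bar\zeta+h,u)$, with the same Brownian motion as $\zeta'$, plus independent noise of size $\epsilon$ in the $w$-directions. This is allowed because $e=\zeta'-\zeta$ then moves in $\mathcal E$. At the contact point,
\[
\mathcal B(\omega|e|^2)\le\omega\Big(-(3K+2K^2)|\bar e|^2+2K|\bar e|(|\bar e|+\delta)+K^2(|\bar e|+\delta)^2+d\delta^2\Big)\le C\delta.
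\]
Since $\cA^u\psi(\bar\zeta')+\cL(\bar\zeta',u)\ge a$, letting $\iota\to0$ gives
\[
\big(\cA^u+\tfrac12\epsilon^2\Delta_w\big)\big(\phi(\cdot-h)\big)(\bar\zeta+h)+\cL(\bar\zeta',u)\ge a-C\delta\qquad\text{for all }u.
\]
As $|\bar e-h|\le C\sqrt\delta$, uniform continuity of $\cL$ proves the first claim. For the second, reverse the signs. The test function $\psi$ does not depend on $u$, so the resulting inequalities pass to the minimum over $u$.\done

\head{Proof of Theorem~\ref{thm:comp}:} If comparison failed on a cylinder, $v_1-v_2-\delta\Lambda$ would have a positive interior maximum, for $n$ large in \eqref{eq:Lambda} and $\delta$ small. So (ii) follows from (i).

Suppose that (i) is false. Replace $v_1$ by $v_1-\phi-|\zeta-\zeta_0|^4$, and take small balls $B_i$ centered at $\zeta_0$. For some $c_0>0$, we then have $\cG v_1\ge2c_0$ and $\cG v_2\le0$ in $B_3$, and $\zeta_0$ is the strict maximum of $v_1-v_2$ on $\overline B_3$.

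\head{Step 1.} Assume (I). By monotone convergence of upper semicontinuous functions on the compact set $\partial B_1$, the function $v_1^\delta-v_2^\delta$ has a local maximum in $B_1$ for small $\delta$. The diffusion matrix of $\cG_\delta$ has the quadratic form $|\sigma^T(y,w)|^2+\delta^2|w|^2$. If this form vanishes, then $w=0$ and $\Sigma^Ty=0$, so $y=0$. The matrix is thus positive definite, and Lemma~\ref{lem:conv} contradicts Lemma~\ref{lem:unif}(i).

\head{Step 2.} From now on assume (II), and write $\eta:=(t,w)$. After shrinking the balls, there is a control $u_*$ with $\Sigma(y,u_*)\ne0$ on $\overline B_3$. Let $\chi$ be a smooth probability density on $\mathcal E$, supported in $\{|h|\le\delta/2\}$. With convolution in $\eta$ only, put
\[
\Phi_1:=v_1^\delta*\chi,\qquad\Phi:=v_1^\delta*\chi*\chi.
\]
Then $|\Phi-v_1^\delta|\le C\sqrt\delta$ in $B_2$. Fix $\delta$ so small that $\Phi-v_2$ has a local maximum in $B_1$ and the error in Lemma~\ref{lem:conv} is below $c_0$. Constants may now depend on $\delta$. We claim that
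\begin{equation}\label{eq:Phi}
\cG\Phi_1\ge c_0\quad\text{and}\quad\cG\Phi\ge c_0\quad\text{in }B_2.
\end{equation}

Fix $u\in\sU$, $0<\mu<1$ and $0<\epsilon\le\delta$. By Lemma~\ref{lem:conv}, each translate $v=v_1^\delta(\cdot-h)$ with $h\in\mathcal E$ and $|h|\le\delta$ satisfies
\[
(1-\mu)\big(\cA^uv+\cL(\cdot,u)\big)+\mu\big(\cA^{u_*}v+\cL(\cdot,u_*)\big)+\tfrac12\epsilon^2\Delta_wv\ge c_0
\]
in the viscosity sense. This inequality is linear, and its diffusion matrix is positive definite as in Step 1. By Lemma~\ref{lem:unif}(ii), it holds for finite convex combinations of the translates. Since $v_1^\delta$ is Lipschitz along $\mathcal E$, both $\Phi_1$ and $\Phi$ are uniform limits of such combinations, so it holds for them as well. Letting $\mu,\epsilon\to0$ proves \eqref{eq:Phi}.

\head{Step 3.} We show that $\Phi$ is semiconvex in $B_1$. The $\eta$-derivatives of $\Phi_1$ of each order are bounded. Let $|\Phi_1|\le M$, and consider a box $\{y_1\le y\le y_1+r,\ |\eta-\eta_1|\le r\}\subset B_2$. Put
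\[
\phi(y,\eta):=\Phi_1(y_1,\eta)+2Mr^{-2}|\eta-\eta_1|^2+M'\big(1-e^{-\mu(y-y_1)}\big).
\]
Choose $\mu>0$ with $\frac\mu2|\Sigma(y,u_*)|^2-b(y,u_*)\ge1$ on $\overline B_3$. For $M'$ large, independently of the position of the box, $\phi\ge\Phi_1$ on the boundary of the box and $\cA^{u_*}\phi+\cL(\cdot,u_*)<0$ inside. By \eqref{eq:Phi}, $\Phi_1\le\phi$ in the box. Therefore
\[
\Phi_1(y,\eta_1)-\Phi_1(y_1,\eta_1)\le M'\mu|y-y_1|.
\]
The same argument applies to the left of $y_1$. So $\Phi_1$ is Lipschitz in $y$, uniformly on compact subsets of $B_2$. It follows that $\Phi=\Phi_1*\chi$ and all its $\eta$-derivatives are Lipschitz in $B_1$.

Now let $\psi\in C^2$ touch $\Phi(\cdot,\eta_1)$ from above at $y_1$, where $(y_1,\eta_1)\in B_1$. Then $|\psi'(y_1)|\le C$, and
\[
\psi(y)+D_\eta\Phi(y_1,\eta_1)\cdot(\eta-\eta_1)+C\big(|y-y_1|^2+|\eta-\eta_1|^2\big)
\]
touches $\Phi$ from above. By \eqref{eq:Phi} with the control $u_*$, we get $\psi''(y_1)\ge-C$. Thus $\Phi_{yy}\ge-C$ in the sense of distributions. All the other second derivatives are bounded, so $\Phi$ is semiconvex.

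In particular, the one-sided derivatives $\Phi_y(y-,\eta)\le\Phi_y(y+,\eta)$ exist. They are Lipschitz in $\eta$, because the difference quotients in $y$ are so uniformly.

Let $\cT(\zeta,u)$ be the sum of $\cL(\zeta,u)$ and of the terms of $\cA^u\Phi$ which contain no $y$-derivative. This function is continuous. By Alexandrov's theorem, $\Phi$ has a second-order expansion almost everywhere. At each such point, $\Phi_{yy}\ge-C$, $|D_w\Phi_y|\le C$, and \eqref{eq:Phi} gives
\begin{equation}\label{eq:ae}
\tfrac12|\Sigma|^2\Phi_{yy}+\Sigma\sigma_w^TD_w\Phi_y+b\,\Phi_y+\cT\ge c_0\qquad\text{for all }u.
\end{equation}

\head{Step 4.} We claim that, at every point $\zeta_1=(y_1,\eta_1)$ of $B_1$,
\begin{equation}\label{eq:slopes}
b(y_1,u)\,\Phi_y(y_1\pm,\eta_1)+\cT(\zeta_1,u)\ge c_0\qquad\text{for }u\in\sZ^\pm(y_1).
\end{equation}
The left side is continuous in $\eta_1$. By Fubini's theorem, we may therefore assume that \eqref{eq:ae} holds at $(y,\eta_1)$ for almost every $y$. Suppose that \eqref{eq:slopes} fails for some $u\in\sZ^+(y_1)$. Since $\Sigma(y_1,u)=0$, there are $a,r>0$ and a neighborhood $N$ of $u$ such that
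\[
\Sigma\sigma_w^TD_w\Phi_y+b\,\Phi_y+\cT\le c_0-a
\]
for all controls in $N$ and almost all $y\in(y_1,y_1+r)$. Then \eqref{eq:ae} gives $\Phi_{yy}(y,\eta_1)\ge2a\,m_N(y)$ for almost all such $y$. But the pointwise second derivative of a semiconvex function is locally integrable, whereas $m_N$ is not integrable on any right neighborhood of $y_1$. This proves \eqref{eq:slopes} for the plus sign, and the minus sign is symmetric.

\head{Step 5.} Let $\zeta_1=(y_1,\eta_1)\in B_1$ be a local maximum of $\Phi-v_2$, and put $q_\pm:=\Phi_y(y_1\pm,\eta_1)$. There is $q\in\{q_-,q_+\}$ such that
\begin{equation}\label{eq:common}
b(y_1,u)\,q+\cT(\zeta_1,u)\ge c_0\qquad\text{for all }u\in\sZ(y_1).
\end{equation}
Indeed, under the first alternative of (ES2), take $q=q_-$. Controls in $\sZ^-(y_1)$ are covered by \eqref{eq:slopes}. The other controls in $\sZ(y_1)$ belong to $\sZ^+(y_1)$ by (ES1), and for them $bq_-\ge bq_+$. Under the second alternative, take $q=q_+$.

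Suppose first that $q_-<q_+$. Move $q$ slightly into $(q_-,q_+)$, so that the left side of \eqref{eq:common} stays positive. By semiconvexity and the continuity in $\eta$ of the one-sided derivatives, for every $M$ the function
\[
\phi(y,\eta):=\Phi(y_1,\eta)+q(y-y_1)+M(y-y_1)^2
\]
touches $\Phi$ locally from below at $\zeta_1$. So $v_2-\phi$ has a local minimum there, and
\[
\min_{u\in\sU}\Big(M|\Sigma(y_1,u)|^2+b(y_1,u)\,q+\cT(\zeta_1,u)\Big)\le0.
\]
The set of controls with $bq+\cT\le0$ is compact and does not meet $\sZ(y_1)$. Hence this inequality is false for large $M$.

Suppose finally that $q_-=q_+=q$. The semiconvex function $\Phi$ has all its partial derivatives at $\zeta_1$. It is therefore differentiable there, and $D\Phi(\zeta)\to D\Phi(\zeta_1)$ as $\zeta\to\zeta_1$ through points of differentiability. Let
\[
v_{2,j}(\zeta):=\min_{\zeta'\in\overline B_3}\big(v_2(\zeta')+j|\zeta-\zeta'|^2\big).
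\]
The semiconvex functions $\Phi-|\cdot-\zeta_1|^4-v_{2,j}$ have local maxima tending to $\zeta_1$. Jensen's lemma and Alexandrov's theorem~\cite[Appendix]{CIL} give points $\zeta_j\to\zeta_1$ at which $\Phi$ and $v_{2,j}$ have second-order expansions, with
\[
Dv_{2,j}=D\Phi+o(1),\qquad D^2v_{2,j}\ge D^2\Phi-o(1).
\]
The derivatives of $v_{2,j}$ at $\zeta_j$ form a subjet of $v_2$ at a minimizing point $\zeta_j'$, and $\zeta'_j\to\zeta_1$. Hence there are controls $u_j$ with
\begin{equation}\label{eq:super}
\tfrac12|\Sigma(y_j',u_j)|^2\Phi_{yy}(\zeta_j)+\Sigma\sigma_w^T(\zeta_j',u_j)D_w\Phi_y(\zeta_j)+b(y_1,u_j)\,q+\cT(\zeta_1,u_j)\le o(1).
\end{equation}

Pass to a subsequence with $u_j\to u$. If $u\in\sZ(y_1)$, the sum of the first two terms has a nonnegative lower limit, since $\Phi_{yy}\ge-C$ and $|D_w\Phi_y|\le C$. This contradicts \eqref{eq:common}. If $u\notin\sZ(y_1)$, then \eqref{eq:super} bounds $\Phi_{yy}(\zeta_j)$ from above. All the derivatives in \eqref{eq:super} are then bounded, so the coefficients can be evaluated at $\zeta_j$ with an error $o(1)$. This contradicts \eqref{eq:ae}.\done

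\head{Proof of Theorem~\ref{thm:sharp}:} Sufficiency is Theorem~\ref{thm:comp}. Suppose that (ES) fails at a point, which we take to be $y=0$. Choose $\eta_0=(t_0,w_0)$ with $0<t_0<T$ and $(0,w_0)\in\sO$. Let $B\ge1$ bound $|b|$ for $y$ near $0$. We will find a continuous $\cL(u)$, a convex $\psi(y)$ and $a>0$ such that, near $y=0$,
\begin{equation}\label{eq:goal}
\cG\psi\ge1,\qquad\cG(a|y|)\le0,\qquad\psi(0)=0,\qquad\psi(y)<a|y|\ \text{ for }y\ne0.
\end{equation}
This suffices. On a small cylinder centered at $(0,\eta_0)$, take
\[
v_1:=\psi(y)-\iota|\eta-\eta_0|^2+\iota',\qquad v_2:=a|y|,
\]
with first $\iota>0$ and then $\iota'>0$ small. These are a Lipschitz subsolution and supersolution, with $v_1\le v_2$ on the boundary and $v_1>v_2$ at the center.

Two observations will be used. If $\psi''\to\infty$ at a point, or if $\psi$ has a convex kink there, no $C^2$ function touches $\psi$ from above at that point. Next, if $\phi$ touches $a|y|$ from below at a point with $y=0$, then $\phi_t=0$, $D_w\phi=0$ and $D^2_w\phi\le0$ there. So
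\begin{equation}\label{eq:kink}
|\phi_y|\le a,\qquad\cA^u\phi\le b(0,u)\,\phi_y\quad\text{for }u\in\sZ(0).
\end{equation}

\head{Step 1.} Suppose that (ES1) fails. Then some $u_0\in\sZ(0)$ has an open neighborhood $N$ for which $m_N$ is integrable near $0$. Choose a continuous $\cL\ge-1$ with $\cL(u_0)=-1$ and $\cL=2$ outside $N$. Let
\[
\psi''=6m_N,\qquad\psi(0)=\psi'(0)=0,\qquad a=1/B.
\]
Near $0$ we have $|\psi'|<a$. Where $m_N$ is finite, $\cA^u\psi+\cL\ge3-1-1$ for $u\in N$, and $\cA^u\psi+\cL\ge-1+2$ for $u\notin N$. Where $m_N=\infty$, there is no upper test function. Hence $\cG\psi\ge1$. The control $u_0$ and \eqref{eq:kink} give $\cG(a|y|)\le0$.

\head{Step 2.} Suppose that (ES2) fails. There are $u_1,u_2\in\sZ(0)$, open neighborhoods $N_1,N_2$ of them, and $b_0>0$ with the following properties near $y=0$. On $N_1$ we have $b\ge b_0$, and $m_{N_1}$ is integrable to the left of $0$. On $N_2$ we have $b\le-b_0$, and $m_{N_2}$ is integrable to the right of $0$.

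Put $a:=2/b_0$ and $M:=1+aB$. Choose a continuous $\cL\ge0$ with $\cL(u_1)=\cL(u_2)=0$ and $\cL=M$ outside $N_1\cup N_2$. Define $\psi$ by
\[
\psi(0)=0,\qquad\psi'(0\pm)=\pm1/b_0,\qquad
\psi''=\begin{cases}2Mm_{N_1},&y<0,\\ 2Mm_{N_2},&y>0.\end{cases}
\]
For small $y\neq0$ we have $1/b_0\le|\psi'|<a$. Consider $y>0$ with $m_{N_2}(y)<\infty$. For $u\in N_1$, we have $\cA^u\psi+\cL\ge b\psi'\ge1$. For any other $u$, either $\frac12|\Sigma|^2\psi''\ge M$ or $\cL=M$, so $\cA^u\psi+\cL\ge M-aB=1$. The side $y<0$ is symmetric, and there is no upper test function at the remaining points. Hence $\cG\psi\ge1$.

To check $\cG(a|y|)\le0$, use $u_2$ for $y>0$ and $u_1$ for $y<0$. At $y=0$, use \eqref{eq:kink} with whichever $u_i$ makes $b(0,u_i)\phi_y\le0$. This proves \eqref{eq:goal}.\done

\begin{remark}
The following time-homogeneous choices in \eqref{eq:model} illustrate (ES). Here $p_0>R$.
\begin{itemize}
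\item[(i)] Let $\Sigma=\xi\,\Sigma_0(p,u)$, with $\Sigma_0$ continuous and nowhere zero. The payoff is then riskless exactly when nothing is invested. We have $\sZ=\sZ^\pm=\{\xi=0\}$, so (ES) holds for every continuous $b$, whatever the moduli of continuity of $b$ and $\Sigma_0$.
\item[(ii)] Let $\Sigma=\xi+|p-p_0|^a$ with $0<a\le1$. Then (ES) holds if and only if $a\ge1/2$. For $a<1/2$, take $b=0$, and replace the costs by
\[
\cL=-1,\qquad g=\frac{|p-p_0|^{2-2a}}{(1-a)(1-2a)}.
\]
The function $g$ solves \eqref{eq:HJB} classically for $p\ne p_0$. At $p=p_0$ it does so in the viscosity sense, by the two observations above. Yet the admissible choice $\Xi\equiv0$, $P\equiv p_0$ gives $V<0=g$ on $Q\cap\{p=p_0\}$. So Theorem~\ref{thm:main} is false without (ES).
\item[(iii)] Let $\Sigma=\xi+\max\{(c-\ell)(p-p_0),0\}^{1/4}$. Then
\[
\sZ^+(p_0)=\{\xi=0,\ \ell\ge c\},\qquad\sZ^-(p_0)=\{\xi=0,\ \ell\le c\},
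\]
and $\sZ=\sZ^\pm$ at every other $p$. Thus (ES1) holds everywhere. By Theorem~\ref{thm:sharp}, comparison holds for all running costs when $b=c-\ell$, and fails for some running cost when $b=\ell-c$.
\end{itemize}
\end{remark}

\end{document}
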